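\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\usepackage{xspace}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\OPT}{\operatorname{OPT}}
\newcommand{\TSP}{\textsc{TSP}\xspace}
\newcommand{\MaxTSP}{\textsc{Max-TSP}\xspace}

\title{A Simpler Proof of Hardness for $(1,2)$-\TSP and $\beta$-\TSP}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The traveling salesman problem (\TSP) remains hard to approximate when all
edge lengths are $1$ or $2$.  The same holds for $\beta$-\TSP with fixed
$1/2<\beta<1$, in which
\[
  \ell_{uw}\leq\beta(\ell_{uv}+\ell_{vw})
  \qquad\text{for all distinct }u,v,w.
\]
Liu, Spalding-Jamieson, and Zheng recently proved the inapproximability bounds
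$2639/2634$ and $1+5(2\beta-1)/2634$ for these problems by fitting an
amplifier of Chleb\'ik and Chleb\'ikov\'a into a reduction of Karpinski and
Schmied.  We give a short direct proof whose only external ingredient is
H{\aa}stad's theorem on linear equations with bounded occurrences.  It yields
the slightly larger bounds $517/516$ and $1+(2\beta-1)/516$.  We also include
a condensed version of their analysis of their approximation algorithm for
$\beta$-\TSP.
\end{abstract}

\section{Introduction}

In the traveling salesman problem (\TSP), we are given a complete graph with
symmetric positive edge lengths $\ell$ and must find a Hamiltonian cycle, or
\emph{tour}, of least total length.  How closely the optimum length $\OPT$ can
be approached in polynomial time depends on which lengths are allowed.
Christofides' algorithm comes within a factor $3/2$ on every
metric~\cite{Chr22}.  For $(1,2)$-\TSP, where each length is $1$ or $2$, Zhong
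recently obtained $11/10+\varepsilon$ for every fixed
$\varepsilon>0$~\cite{Zho26}.  B\"ockenhauer, Hromkovi\v{c}, Klasing, Seibert,
and Unger~\cite{BHK00} initiated the study of $\beta$-\TSP, where
$1/2\leq\beta<1$ and
\begin{equation}
  \ell_{uw}\leq\beta(\ell_{uv}+\ell_{vw})
  \qquad\text{for all distinct $u,v,w$.}
  \label{eq:beta}
\end{equation}

Any lengths in the interval $[1,2\beta]$ satisfy \eqref{eq:beta}, so
reductions to $(1,2)$-\TSP can be reused for $\beta$-\TSP.  Papadimitriou and
Yannakakis~\cite{PY93} proved $(1,2)$-\TSP to be MAX SNP-hard.  Later explicit
bounds include $741/740$ by Engebretsen and Karpinski~\cite{EK06} and
$535/534$ by Karpinski and Schmied~\cite{KS12}.

The largest bound we know of is $2639/2634=1+1/526.8$, due to Liu,
Spalding-Jamieson, and Zheng~\cite[Theorem~1.1]{LSZ26}.  Besides H{\aa}stad's
theorem~\cite{Has01}, their proof imports two substantial results: the
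amplifier theorem of Chleb\'ik and Chleb\'ikov\'a~\cite{CC03}, and the
Karpinski--Schmied reduction together with its procedure for normalizing
tours.  These two do not fit together as they stand.  The proof therefore
splices the amplifier, tracks the resulting loss, and argues that the
reduction applies outside the family of instances for which it was stated.

\subsection{Our results}

We give a proof that needs neither imported result, and that improves the
constant slightly.

\begin{theorem}
\label{thm:hardness}
Approximating $(1,2)$-\TSP within any constant factor below $517/516$ is
NP-hard.  In particular, this holds for the factor $2639/2634$.
\end{theorem}

\begin{corollary}
\label{cor:beta}
Fix $1/2<\beta<1$.  Approximating $\beta$-\TSP within any constant factor
below $1+(2\beta-1)/516$ is NP-hard.
\end{corollary}

The simplification comes from asking less of the gadgets.  The proofs
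in~\cite{KS12,LSZ26} find a whole length-two edge in the tour for each
violated constraint.  We look only for one \emph{end} of such an edge, and a
parity count finds it in the tour as given, with no normalization.  This
loses a factor of two, which we recover by using $129$ vertices per equation
where \cite{LSZ26} uses about $263$.  Within that budget we can afford an
amplifier whose existence follows from a single crude union bound.

Several ideas come from earlier work.  Wheel amplifiers and their
probabilistic analysis are due to Berman and Karpinski~\cite{BK99}.  Our
layout follows the reduction of Karpinski, Lampis, and Schmied~\cite{KLS15} to
general metric \TSP.  From it we take the two-cycle (\emph{bi-wheel})
amplifier, the balancing of literals, the insight that cycle edges need no
gadgets of their own, and the use of local charging.  The eight-vertex diamond
goes back to Papadimitriou and Steiglitz~\cite{PS78}.  Parity gadgets of this
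kind, chains of equation gadgets, and the counting of path ends all appear in
earlier reductions to $(1,2)$-\TSP~\cite{EK06,KS12,KS13}.  Our contribution
is this particular assembly and its short analysis.

Liu, Spalding-Jamieson, and Zheng also prove an approximation guarantee for
$\beta$-\TSP~\cite[Theorem~2.1]{LSZ26}.  Their proof of it is already short,
and we have not found an essentially simpler one.  So that both of their
theorems are covered here, Section~\ref{sec:algorithms} condenses their
argument, using the same two subroutines.  The new proof is in
Section~\ref{sec:hardness}, which can be read on its own.

\section{The Two Algorithms}
\label{sec:algorithms}

Let $s_v$ and $L_v$ be the lengths of a shortest and a longest edge at $v$.
Two polynomial-time subroutines are used.  Given nonnegative symmetric lengths
obeying the triangle inequality, Christofides' algorithm finds a tour of at
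most $3/2$ times the minimum length~\cite{Chr22}.  Given nonnegative symmetric
weights, the \MaxTSP algorithm of Dudycz, Marcinkowski, Paluch, and Rybicki
finds a tour of at least $4/5$ times the maximum weight~\cite{DMPR17}.  The
algorithm of~\cite{LSZ26} runs them on
\[
  d_{uv}=\ell_{uv}-(1-\beta)(s_u+s_v)
  \qquad\text{and}\qquad
  w_{uv}=\tfrac12(L_u+L_v)-\ell_{uv},
\]
respectively.  Its output $T$ is the shorter of the two tours with respect to
$\ell$.

\begin{theorem}[{\cite[Theorem~2.1]{LSZ26}}]
\label{thm:upper}
On every $\beta$-\TSP instance with $1/2\leq\beta<1$,
\[
  \frac{\ell(T)}{\OPT}\leq
  \min\left\{
    \frac{4-3\beta}{5(1-\beta)},\
    \frac{8(1-\beta)^2+3\beta}{2\bigl(5(1-\beta)^2+\beta\bigr)}
  \right\}.
\]
\end{theorem}

\begin{observation}
\label{obs:range}
In such an instance, $(1-\beta)L_v\leq\beta s_v$ for all $v$.
\end{observation}

\begin{proof}
Let $uv$ be a shortest edge at $v$, and let $\mu\geq L_v$ be the length of a
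longest edge meeting $\{u,v\}$.  Then $\mu\leq\beta(s_v+\mu)$.  This follows
from $2\beta\geq1$ if that edge is $uv$, and otherwise from \eqref{eq:beta} on
the triangle it spans with $uv$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Put $S=\sum_v s_v$ and $\Delta=\ell(T)-\OPT$.  Both $d$ and $w$ are
nonnegative, because $s_v\leq\ell_{uv}\leq L_v$ and $\beta\geq1/2$.  The
triangle inequality for $d$ is the statement
$\ell_{uv}+\ell_{vz}-\ell_{uz}\geq2(1-\beta)s_v$, which holds because the left
side is at least $(1-\beta)(\ell_{uv}+\ell_{vz})$.

Any tour $H$ has $d(H)=\ell(H)-2(1-\beta)S$ and $w(H)=\sum_vL_v-\ell(H)$, so
neither transformation changes the additive error of a tour.  The two
guarantees and Observation~\ref{obs:range} give
\[
  2\Delta\leq\OPT-2(1-\beta)S,
  \qquad
  5\Delta\leq\sum_vL_v-\OPT\leq\frac{\beta S}{1-\beta}-\OPT.
\]
An oriented optimal tour leaves each vertex once, so $S\leq\OPT$.
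Substituting this into the estimate for $5\Delta$ proves the first bound.
Adding the two estimates with multipliers $\beta$ and $2(1-\beta)^2$ gives
$\bigl(2\beta+10(1-\beta)^2\bigr)\Delta\leq
\bigl(\beta-2(1-\beta)^2\bigr)\OPT$, which is the second.
\end{proof}

\section{Hardness}
\label{sec:hardness}

We work with the graph $G$ of length-one edges.  A \emph{path cover} of $G$ is
a collection of vertex-disjoint paths containing every vertex, and $p(G)$ is
the least number of paths in one.  A one-vertex path has both its ends at that
vertex.  Thus a vertex of degree $k$ in the cover holds $2-k$ ends.  Our goal
is the following gap.

\begin{lemma}
\label{lem:gap}
Fix $0<\delta<1/100$.  Given a graph $G$ on $129m$ vertices, where
$m\geq1/\delta$, it is NP-hard to distinguish
\[
  p(G)\leq5\delta m
  \qquad\text{from}\qquad
  p(G)\geq\left(\tfrac14-\tfrac\delta2\right)m.
\]
\end{lemma}

We reduce from H{\aa}stad's theorem~\cite{Has01}, in the bounded-occurrence
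form recorded in~\cite[Theorem~2]{KLS15}.

\begin{theorem}[H{\aa}stad]
\label{thm:hastad}
For each $0<\delta<1/4$ there is a constant $B$ with the following property.
Given a system of linear equations modulo $2$, with three variables per
equation and at most $B$ occurrences per variable, it is NP-hard to decide
whether some assignment violates at most a $\delta$ fraction of the equations
or all assignments violate at least a $1/2-\delta$ fraction.
\end{theorem}

\subsection{The two building blocks}

A \emph{diamond} is the cycle on $0,1,\dots,7$ together with the chord $04$.
Its \emph{terminals} are its odd vertices, grouped into the \emph{pairs}
$\{1,5\}$ and $\{3,7\}$.  Each pair is joined by a spanning path, its
\emph{traversal} (Figure~\ref{fig:diamond}):
\[
  1\,2\,3\,4\,0\,7\,6\,5
  \qquad\text{and}\qquad
  3\,2\,1\,0\,4\,5\,6\,7.
\]
Whenever we place a diamond in a graph, exactly one edge leaves it at each
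terminal, and it meets no other new edges.  A terminal is \emph{active} in a
path cover if the cover uses its leaving edge.

\begin{figure}[ht]
  \centering
  \begin{tikzpicture}[v/.style={circle,draw,inner sep=1.6pt,font=\small}]
    \foreach \s/\x in {p/0,q/5.5} {
      \begin{scope}[xshift=\x cm]
        \foreach \i in {0,...,7} {
          \node[v] (\s\i) at ({90-45*\i}:1.15) {$\i$};
        }
        \foreach \i in {1,3,5,7} {
          \coordinate (\s e\i) at ({90-45*\i}:1.9);
          \draw[gray] (\s\i)--(\s e\i);
        }
        \draw[gray] (\s0)--(\s1)--(\s2)--(\s3)--(\s4)--(\s5)--(\s6)
          --(\s7)--(\s0)--(\s4);
      \end{scope}
    }
    \draw[blue,line width=1.8pt]
      (pe1)--(p1)--(p2)--(p3)--(p4)--(p0)--(p7)--(p6)--(p5)--(pe5);
    \draw[blue,line width=1.8pt]
      (qe3)--(q3)--(q2)--(q1)--(q0)--(q4)--(q5)--(q6)--(q7)--(qe7);
  \end{tikzpicture}
  \caption{The two traversals of a diamond.}
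  \label{fig:diamond}
\end{figure}

\begin{lemma}[Diamond]
\label{lem:diamond}
If a path cover has $k$ ends in a diamond, then the set $X$ of active
terminals differs from one of the two pairs in at most $k$ elements.
\end{lemma}

\begin{proof}
The symmetric differences of $X$ with the two pairs have sizes that sum to $4$
and have the parity of $|X|$.  The degrees of the diamond's vertices in the
cover sum to $16-k$, so $|X|\equiv k\pmod2$.  The smaller size is therefore at
most $2$ and has the parity of $k$.  This settles $k\geq1$.

If $k=0$, all eight degrees are two, so the cover contains $1\,2\,3$ and
$5\,6\,7$.  It contains the chord, since otherwise it would contain the
$8$-cycle.  Hence it has exactly one of $01,07$ and exactly one of $43,45$.
Two of these four choices close a $5$-cycle.  The other two are the
traversals, for which $X$ is a pair.
\end{proof}

Next, take two disjoint cycles of length $9n$.  On each, call every ninth
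vertex a \emph{contact} and the other $8n$ vertices \emph{checkers}.  A
\emph{wheel of order $n$} is the multigraph on $10n$ vertices obtained by
identifying the checkers of one cycle with those of the other through a
bijection.

\begin{lemma}[Amplifier]
\label{lem:amplifier}
For every sufficiently large $n$, some wheel of order $n$ has the following
property.  In every red--blue coloring of its vertices, the number of
bichromatic edges is at least the smaller of the numbers of red and blue
contacts.
\end{lemma}

\begin{proof}
Choose the bijection uniformly at random.  A coloring of the two disjoint
cycles \emph{survives} if the bijection preserves colors.  It is \emph{bad} if
it has $c$ bichromatic edges and more than $c$ contacts of each color, which
forces $c<n$.  We show that with positive probability no bad coloring
survives.

Consider a bad coloring that can survive.  Both cycles then have the same
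number $r$ of red checkers, and the survival probability is
$1/\binom{8n}{r}$.  Apart from entirely red cycles, the red vertices form
$c/2$ arcs.  Each red contact, except the last one of each arc, is followed by
eight red checkers.  Hence $2r>8(c-c/2)$.  The same holds for blue, so
\[
  2c<r<8n-2c.
\]
In particular both colors occur on each cycle, so $c\geq1$.  Moreover,
$\binom{8n}{r}\geq\binom{8n}{2c}\geq(6n)^{2c}/(2c)!$.

At most $4\binom{18n}{c}$ colorings have $c$ bichromatic edges.  Using
$(2c)!\leq4^c(c!)^2$, then $c!\leq ec\,(c/e)^c$ and $(c/n)^c\leq c/n$, we
bound the probability that some bad coloring survives by
\[
  4\sum_{c=1}^{n}\frac{(18n)^c}{c!}\cdot\frac{(2c)!}{(6n)^{2c}}
  \leq4\sum_{c=1}^{n}c!\left(\frac2n\right)^{c}
  \leq\frac{4e}{n}\sum_{c\geq1}c^2\left(\frac2e\right)^{c}
  =O\!\left(\frac1n\right).\qedhere
\]
\end{proof}

\subsection{The construction}

\paragraph{Preparing the equations.}
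Take a system from Theorem~\ref{thm:hastad}, and write each equation as
$z_1\oplus z_2\oplus z_3=1$, where the $z_i$ are literals.  Replace it by the
four equivalent equations obtained by negating an even number of its literals.
Then repeat all equations a large constant number of times.  Neither step
changes the fraction of equations that an assignment violates.

Let $m$ be the resulting number of equations.  For each variable $x$, the
literals $x$ and $\bar x$ now have the same number $n_x$ of occurrences, and
$\sum_x2n_x=3m$.  With enough repetitions, $m\geq1/\delta$, there are at most
$\delta m$ variables, and Lemma~\ref{lem:amplifier} applies to every $n_x$.
The $n_x$ are bounded in terms of $\delta$, so exhaustive search finds the
required wheels deterministically in constant time.

\paragraph{Variables.}
For each variable $x$, take such a wheel of order $n_x$ and replace each
vertex by a diamond, which we still call a contact or a checker.  In each
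diamond, label the pair $\{1,5\}$ by $x$ and the pair $\{3,7\}$ by $\bar x$.
Going around the first cycle, join terminal $5$ of each diamond to terminal
$1$ of the next.  These edges form the \emph{ring of $x$}.  Going around the
second cycle, join $7$ to $3$ in the same way to form the \emph{ring of
$\bar x$}.

A contact lies on only one ring, so it has a \emph{spare} pair, labeled by the
opposite literal.  Each of $x,\bar x$ thus labels $n_x$ spare pairs.  Assign
these pairs bijectively to the occurrences of that literal.

\paragraph{Equations.}
For each equation $z_1\oplus z_2\oplus z_3=1$, add two cliques
$\{a_0,a_1,a_2,a_3\}$ and $\{b_0,b_1,b_2,b_3\}$ and a ninth vertex $g$.  For
$i=1,2,3$, join one terminal of the spare pair assigned to $z_i$ to $a_i$, and
the other to $b_i$.  Order the equations cyclically, and join $g$ to $a_0$ and
to the vertex $b_0$ of the preceding equation.

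This completes $G$.  It has $\sum_x10n_x=15m$ diamonds, and hence
$8\cdot15m+9m=129m$ vertices.

\subsection{Counting paths and ends}

\begin{lemma}
\label{lem:complete}
If some assignment violates at most $\delta m$ equations, then
$p(G)\leq5\delta m$.
\end{lemma}

\begin{proof}
In every diamond, take the traversal of the pair whose label is true.  Adding
the rings of the true literals creates one cycle per variable.  Deleting an
edge from each gives at most $\delta m$ paths.  They cover all diamonds except
the contacts assigned to occurrences of true literals.

Write $\leadsto$ for passage through such a contact.  A satisfied equation has
either one true literal, say $z_1$, or three.  Its nine vertices and the
contacts of its true literals are covered, respectively, by the path
\[
  g\,a_0\,a_3\,a_2\,a_1\leadsto b_1\,b_2\,b_3\,b_0
  \qquad\text{or}\qquad
  g\,a_0\,a_1\leadsto b_1\,b_2\leadsto a_2\,a_3\leadsto b_3\,b_0.
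\]
For a violated equation, use $g\,a_0\,a_1\,a_2\,a_3$, $b_3\,b_2\,b_1\,b_0$,
and at most two separate traversals.  Now add all but one of the $m$ edges
between consecutive equations.  The equations then account for at most
$1+3\delta m$ paths, and the total is at most $1+4\delta m\leq5\delta m$.
\end{proof}

\begin{lemma}
\label{lem:sound}
Some assignment violates at most $2p(G)$ equations.
\end{lemma}

\begin{proof}
Fix a path cover with $2p(G)$ ends.  In each diamond, \emph{choose} a pair as
in Lemma~\ref{lem:diamond}.  Call a terminal \emph{faulty} if it is active but
not chosen, or chosen but not active.  There are at most as many faulty
terminals as there are ends inside diamonds.

Color each diamond of a variable $x$ by the label, $x$ or $\bar x$, of its
chosen pair.  Make true the literal that is the majority color among the
contacts of $x$, breaking ties arbitrarily.  Contacts of the other color
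\emph{dissent}.  A ring edge between diamonds of different colors joins a
chosen terminal to an unchosen one.  These terminals are both active or both
inactive, so one is faulty.  By Lemma~\ref{lem:amplifier}, the number of
dissenting contacts is therefore at most the number of faulty terminals on
ring edges.

Consider an equation with no dissenting contact, no faulty spare terminal, and
no end in $A=\{g,a_0,a_1,a_2,a_3\}$.  For $i=1,2,3$, the cover uses the edge
from $a_i$ to its contact exactly when $z_i$ is true.  Every vertex of $A$ has
degree two in the cover, so the cover uses an even number of the four edges
leaving $A$.  It uses the one at $g$, since $g$ has only two neighbors.  Hence
an odd number of the $z_i$ are true, and the equation holds.

Each contact belongs to just one equation.  The number of violated equations
is thus at most
\[
  \#\{\text{faulty ring terminals}\}
  +\#\{\text{faulty spare terminals}\}
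  +\#\{\text{ends outside diamonds}\},
\]
and this is at most the total number of ends.
\end{proof}

Lemma~\ref{lem:gap} follows at once from Theorem~\ref{thm:hastad} and
Lemmas~\ref{lem:complete} and~\ref{lem:sound}.

\begin{proof}[Proof of Theorem~\ref{thm:hardness} and Corollary~\ref{cor:beta}]
Fix a rational $0<t\leq1$.  Give the edges of $G$ length $1$ and all other
pairs length $1+t$.  A cover by $p$ paths extends to a tour with at most $p$
long edges, and a tour with $q$ long edges contains a cover by at most $q+1$
paths.  Hence
\[
  129m+t\bigl(p(G)-1\bigr)\leq\OPT\leq129m+t\,p(G).
\]
Since $1\leq\delta m$, Lemma~\ref{lem:gap} shows that it is NP-hard to
distinguish
\[
  \OPT\leq(129+5\delta t)m
  \qquad\text{from}\qquad
  \OPT\geq\left(129+\tfrac t4-\tfrac32\delta t\right)m.
\]
As $\delta\to0$, the ratio of these bounds tends to $1+t/516$.  Taking $t=1$
proves the theorem.  For $t\leq2\beta-1$ the lengths satisfy \eqref{eq:beta},
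and letting $t$ approach $2\beta-1$ proves the corollary.
\end{proof}

\end{document}
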